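\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{Additive Networks of Chen-Fliess Series:\\ Linearization and Noninteraction with Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given an additive network of Chen-Fliess series, two local feedback problems are considered: making the input-output map exactly linear, and making it noninteracting. Each node is assumed to be reachable from an input and to have a finite dimensional analytic realization at equilibrium with a relative degree. The nodes are fixed, and the results hold for almost all connection weights. First, the closed-loop eigenvalues that no solution can move are determined, apart from poles and zeros of the individual nodes. They are the zeros of the linearized network that lie downstream of certain nonlinear nodes, and of no spare input, in a graph obtained by path inversion. Second, if every node is minimum phase and is either stable or has a self-loop, a necessary and sufficient condition is given for solving each problem with exponential stability. It involves only the weighted graph, the linear part of each node, and whether or not that node is linear. When an unstable zero prevents an exact solution, the highest degree to which the problem can be solved is found.
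\end{abstract}

\section{Introduction}

In an additive network, every node is a single-input, single-output system driven by a weighted sum of node outputs. Gray and Ebrahimi-Fard \cite{GE21} modeled the nodes by Chen-Fliess series. Gray, Duffaut Espinosa and Ebrahimi-Fard \cite{GDE21} then showed that relative degree passes from the nodes to the network when the weights are random, and they pointed to feedback linearization as the natural application. Relative degree does provide a linearizing feedback, but that feedback cancels the zero dynamics. Parallel paths and loops can make these dynamics unstable even when every node is stable and minimum phase. The question on which the application depends is therefore whether \emph{some} feedback makes the input-output map linear while keeping all the nodes stable. With several outputs, the same question arises for noninteracting control.

For a stabilizable, right invertible linear system, unstable zeros do not prevent noninteraction with stability by dynamic feedback \cite{MW70}. Nonlinear systems behave differently. Isidori and Grizzle \cite{IG88} found dynamics that no regular static noninteracting feedback can alter. Wagner \cite{Wagner91} showed that a part of them, generated by mixed Lie brackets, also survives regular dynamic feedback. Sufficient conditions and extensions appear in \cite{Battilotti94,ZTI91} and \cite[Chapter~7]{Isidori95}. These results assume regularity of certain distributions, which must be computed from brackets on the full state space. The related role of the zero dynamics in model matching and tracking is studied in \cite{DG94,GDL94}. On the network side, graph conditions are known for the rank, zeros and decoupling of structured linear systems \cite{DCW03,Murota00}, for nonlinear decoupling without a stability requirement \cite{KL84}, and for disturbance decoupling \cite{LA25}. Linearization of the full state of a network is treated in \cite{MBBP20}, and flatness of single-input consensus networks in \cite{ZF26}. No exact graph criterion appears to be known for input-output linearization or noninteraction with stability in a nonlinear network.

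Two goals are pursued here. Both concern nodes with finite dimensional analytic realizations, at equilibrium and with relative degree. Genericity is understood as in \cite{GDE21}: the nodes are fixed, possibly identical, and only the weights are generic. The first goal is to find the fixed modes of the two problems, other than poles and zeros of the individual nodes. Reversing a family of disjoint input-output paths splits the zeros of the linearized network among the strongly connected components of a new graph. A zero turns out to be fixed precisely when no spare input reaches its component and some nonlinear node without an external input feeds that component, directly or through other nodes. For noninteraction, this node must in addition be reached from two outputs. The main step is to show that the distortions produced by different nodes do not cancel. This is done by a rescaling of the weights which leaves the zeros unchanged.

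The second goal is an exact stability criterion, for minimum phase nodes that are stable or have self-loops. It requires no Lie brackets, and of the nonlinear terms of a node it uses only whether there are any. The network need not be square or have a vector relative degree, and the feedback need not be regular. The least degree of unavoidable distortion or interaction is also determined. For zeros in the open right half-plane, the obstruction applies to smooth time-invariant controllers with no finite dimensional realization.

Section~\ref{sec:prelim} fixes the setting. The obstruction is proved in Section~\ref{sec:fixed}. Section~\ref{sec:synthesis} contains the matching construction, the stability criterion and examples. Conclusions are drawn in the last section.

\section{Preliminaries}\label{sec:prelim}

\subsection{Chen-Fliess series}

A smooth system
\begin{equation}\label{eq:system}
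\dot z=g_0(z)+\sum_{k=1}^p g_k(z)u_k,\qquad y=h(z),\qquad z(0)=0
\end{equation}
has a generating series $c$ over the alphabet $\{x_0,\ldots,x_p\}$ with coefficients
\[
\langle c,x_{i_1}\cdots x_{i_n}\rangle=L_{g_{i_n}}\cdots L_{g_{i_1}}h(0).
\]
For analytic data, $c$ is locally convergent and $y$ is the Chen-Fliess series $F_c[u]$ \cite{Fliess81}. All systems below are \emph{at rest}, meaning that $g_0(0)=0$ and $h(0)=0$.

The \emph{degree} of a word is the number of its letters different from $x_0$. Let $\nu(c)$ be the least degree greater than one of a word in the support of $c$. If there is no such word, then $\nu(c)=\infty$ and $c$ is called \emph{linear}.

\subsection{Exponential probing}

The growing exponential method of \cite{Rugh81} will be used in an algebraic form. Fix $s\in\C^n$ and put $[n]=\{1,\ldots,n\}$. The algebra $\C[\eps_1,\ldots,\eps_n]/(\eps_1^2,\ldots,\eps_n^2)$ has the basis $\eps_K=\prod_{j\in K}\eps_j$, $K\subseteq[n]$, and the derivation
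\[
\partial\eps_K=s_K\eps_K,\qquad s_K=\sum_{j\in K}s_j.
\]
Thus $\eps_j$ represents an infinitesimal multiple of $e^{s_jt}$. A \emph{probe} is a possibly vector valued element $u=\sum_{K\neq\emptyset}u_K\eps_K$. Smooth functions act on probes through their Taylor series.

Suppose no $s_K$ with $K\ne\emptyset$ is an eigenvalue of $A=Dg_0(0)$. For any probe input, \eqref{eq:system} with $\partial$ in place of $d/dt$ then has a unique probe solution. Indeed, the coefficient of $\eps_K$ gives $(s_KI-A)z_K$ in terms of $u$ and the $z_{K'}$ with $K'\subsetneq K$. The following facts are standard.

\begin{lemma}[\cite{FLL83,Rugh81}]\label{le:probe}
The output satisfies
\begin{equation}\label{eq:volterra}
y_K=\sum_{\{K_1,\ldots,K_l\}}H_l(s_{K_1},\ldots,s_{K_l})[u_{K_1},\ldots,u_{K_l}],
\end{equation}
where the sum is over the partitions of $K$. The multilinear map $H_l$ is rational in its $l$ frequencies, with poles only where a partial sum of them is an eigenvalue of $A$. The function $H_l[\mathbf e_{k_1},\ldots,\mathbf e_{k_l}]$ vanishes identically if and only if the support of $c$ has no word whose letters other than $x_0$ are $x_{k_1},\ldots,x_{k_l}$ in some order.
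\end{lemma}

Here the $\mathbf e_k$ are the standard basis vectors, $H_1$ is the transfer function of the linearization, and $H_l$ is $l!$ times the Laplace transform of the symmetric Volterra kernel of degree $l$.

\subsection{Additive networks}

Consider a directed graph on the nodes $1,\ldots,m$, with self-loops allowed. Each edge $j\to i$ has a real weight $W_{ij}$, and $W_{ij}=0$ if there is no such edge. Node $i$ has a generating series $c_i$, given by a finite dimensional analytic single-input, single-output realization at rest with relative degree $r_i$. If $c_i$ is linear, its realization is taken to be linear. Write $\nu_i=\nu(c_i)$. The nodes are interconnected by
\[
u_i=v_i+\sum_{j=1}^mW_{ij}y_j .
\]
The external input $v_i$ is available only at the \emph{input nodes} $i\in\cI$. It is zero on the complementary set $\cU$ of \emph{unforced nodes}. The \emph{output nodes} are $1,\ldots,p$, and they may also be input nodes. It is assumed throughout that every node can be reached from an input node. \emph{Almost all $W$} means all edge weights outside a Lebesgue null set, which may depend on the graph and the nodes.

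In normal form \cite[Chapter~4]{Isidori95}, node $i$ has the state $(y_i,\ldots,y_i^{(r_i-1)},\zeta_i)$ and is described by
\begin{equation}\label{eq:normal}
\dot\zeta_i=q_i(\zeta_i,y_i,\ldots,y_i^{(r_i-1)}),\qquad
u_i=U_i(\zeta_i,y_i,\ldots,y_i^{(r_i)}).
\end{equation}
At the origin, $\partial U_i/\partial y_i^{(r_i)}=1/\kappa_i$, where $\kappa_i=\langle c_i,x_0^{r_i-1}x_1\rangle\ne0$. The \emph{poles} of the node are the eigenvalues of the Jacobian $A_i$ of its drift. Its \emph{zeros} are the eigenvalues of $Z_i=\partial q_i/\partial\zeta_i(0)$. The node is \emph{stable} if its poles have negative real parts, and \emph{minimum phase} if its zeros do. The reciprocal of its linear transfer function is
\[
D_i(s)=\frac{\det(sI-A_i)}{\kappa_i\det(sI-Z_i)} .
\]
Let $\Lambda_0$ be the finite set consisting of the zeros of all nodes and the poles of the nodes without self-loops. Outside $\Lambda_0$, every $D_i$ is finite, and $D_i$ is nonzero if node $i$ has no self-loop.

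The linearized equations of the unforced nodes are $M(s)y=0$, where
\[
M_{ij}(s)=\delta_{ij}D_i(s)-W_{ij},\qquad i\in\cU,\quad 1\le j\le m.
\]
The \emph{pattern} of $M$ consists of the positions $(i,j)$ for which $j=i$ or $j\to i$ is an edge.

\subsection{Two feedback problems}

Let $z$ be the state of the whole network and $\rho\in\R^p$ a reference input. A \emph{compensator} is a smooth finite dimensional system
\[
\dot\theta=\alpha_0(z,\theta)+\alpha_1(z,\theta)\rho,\qquad
v=\alpha_2(z,\theta)+\alpha_3(z,\theta)\rho
\]
with $\alpha_0(0)=0$ and $\alpha_2(0)=0$. It is \emph{stabilizing} if the closed-loop Jacobian at the origin is Hurwitz. Let $d_k$ be the generating series of $\rho\mapsto y_k$, and let $T(s)$ be the $p\times p$ transfer matrix of the linearized closed loop.

\begin{definition}
Suppose $\det T\not\equiv0$. The compensator solves the \emph{linearization problem to degree $n$} if no $d_k$ has a word of degree $2,\ldots,n$ in its support. It solves the \emph{noninteraction problem to degree $n$} if no $d_k$ has a word of degree at most $n$ in its support that contains a letter other than $x_0$ and $x_k$. It \emph{solves} the problem if it does so to every degree.
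\end{definition}

The matrix $T$ is not prescribed. In particular, it may have unstable zeros.

\section{Additive Networks of Chen-Fliess Series: Fixed Modes}\label{sec:fixed}

This section identifies eigenvalues that occur in the closed loop of every solution. A \emph{linking} is a family of $p$ node-disjoint paths from input nodes to the output nodes, where a single node counts as a path. The first observation is familiar from the linear theory \cite{DCW03}.

\begin{lemma}\label{le:linking}
If some compensator has $\det T\not\equiv0$, then a linking exists.
\end{lemma}

\begin{proof}
For generic $s$, probing with $n=1$ gives solutions of $M(s)y=0$ with arbitrary $y_1,\ldots,y_p$. The output columns of $M(s)$ therefore lie in the span of the other columns. Since $D_i(s)\to\infty$ as $s\to\infty$, the matrix $M(s)$ has full row rank for generic $s$. A nonzero term in a maximal minor that avoids the output columns is an injective map. It sends each unforced node to itself or to an in-neighbor, and never to an output. Iterating this map from the outputs traces $p$ disjoint paths backward, each ending at an input node.
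\end{proof}

Assume that a linking exists, and fix one. After its paths are shortened if necessary, each contains exactly one input node. The input nodes not on the linking are called \emph{spare}. For $i\in\cU$, let $\mu(i)$ be the predecessor of $i$ if $i$ lies on the linking, and let $\mu(i)=i$ otherwise. The map $\mu$ is injective. The nodes outside its image are the outputs and the spare inputs, and these are called \emph{sources}. Solving the equation of node $i$ for $y_{\mu(i)}$ leads to the following graph.

\begin{definition}
The \emph{inverse graph} has the nodes $1,\ldots,m$ and an edge $j\to\mu(i)$ for each position $(i,j)$ in the pattern of $M$ with $j\neq\mu(i)$. Its strongly connected components, other than the sources, are called \emph{blocks}.
\end{definition}

This is Mason's path inversion \cite{Mason53}. When there are no spare inputs, the blocks are those of the Dulmage-Mendelsohn decomposition \cite{Murota00}. From here on, \emph{reaches} refers to the inverse graph, and every node reaches itself. No edge enters a source. Every node is reached from a source, since the paths of the linking are reversed and the edges into the other unforced nodes are retained.

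For a set $\cA$ of nodes, let $M_\cA$ be the submatrix of $M$ with rows $\mu^{-1}(\cA)$ and columns $\cA$, and let $\cA^\circ$ be $\cA$ with its sources removed. The \emph{zeros of a block} $\beta$ are the roots of $\det M_\beta(s)$ outside $\Lambda_0$. If $\cA$ is a union of blocks, then $M_\cA$ is block triangular with diagonal blocks $M_\beta$, $\beta\subseteq\cA$.

\begin{definition}\label{de:exposed}
A node is \emph{free} if a spare input reaches it, and \emph{determined} otherwise. A determined node is \emph{private} if exactly one output reaches it, and \emph{shared} if at least two do. The \emph{active} nodes are
\begin{itemize}
\item for the linearization problem, all nonlinear unforced nodes;
\item for the noninteraction problem, the nonlinear unforced nodes that are shared.
\end{itemize}
A determined node is \emph{exposed} if it is reached from $\mu(i)$ for some active $i$, and \emph{clean} otherwise.
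\end{definition}

Each of these properties except being active is constant on a block. For an exposed block $\beta$, put
\[
N_\beta=\min\{\nu_i:\ i\text{ is active and }\mu(i)\text{ reaches }\beta\}.
\]
The next lemma collects the generic properties of $M$ that are needed.

\begin{lemma}\label{le:generic}
Let $\Lambda_1\subset\C$ be finite. The following hold for almost all $W$.
\begin{itemize}
\item[(a)] If the pattern of a square submatrix of $M$ has a perfect matching, then its determinant is not identically zero in $s$.
\item[(b)] No block has a zero in $\Lambda_1$, and no two blocks have a common zero.
\item[(c)] Let $\cA$ be a set of nodes and $\lambda\notin\Lambda_0$. If $\ell M_\cA(\lambda)=0$ for a row vector $\ell\neq0$ with support $J$, then no edge of the inverse graph enters $\mu(J)$ from $\cA\setminus\mu(J)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\lambda\notin\Lambda_0$. A perfect matching of a submatrix is determined by its positions $(i,j)$ with $i\ne j$. Distinct matchings therefore contribute distinct monomials in the weights $W_{ij}$, $i\neq j$, to the determinant. The coefficient of each monomial is, up to sign, a product of factors $D_i(\lambda)-W_{ii}$, none of which is the zero polynomial. Hence the determinant at $\lambda$ is a nonzero polynomial in the weights. This proves (a) and the first part of (b).

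Distinct blocks involve disjoint sets of weights. For almost all weights of one block, that block has finitely many zeros, and almost all weights of a second block avoid them. Fubini's theorem gives the rest of (b).

For (c), let $E$ be the number of edges. If the conclusion fails, there are $|J|+1$ columns $j$, each meeting the rows $J$ in the pattern, such that
\[
\sum_{i\in J}\ell_iM_{ij}(\lambda)=0.
\]
Each of these equations contains a weight with a nonzero coefficient. Otherwise it would read $\ell_jD_j(\lambda)=0$ for a node $j\in J$ without a self-loop, which is impossible. Different columns contain different weights. So for fixed $(\lambda,\ell)$ the equations define an affine subspace of $\C^E$ of codimension $|J|+1$. After one entry of $\ell$ is normalized, $(\lambda,\ell)$ ranges over a variety of dimension $|J|$. The weights for which (c) fails thus lie in an algebraic subset of $\C^E$ of dimension at most $E-1$, whose real points form a null set.
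\end{proof}

The main result of this section follows. It makes no stability assumption on the nodes.

\begin{theorem}\label{th:fixed}
Consider either problem, and assume a linking exists. For almost all $W$, every zero of an exposed block $\beta$ is a closed-loop eigenvalue for every compensator that solves the problem to degree $N_\beta$.
\end{theorem}

\begin{proof}
Let $H_{i,l}$ denote the functions of Lemma~\ref{le:probe} for node $i$. If the node is nonlinear, then $H_{i,\nu_i}$ is a nonzero rational function. It therefore vanishes identically on the hyperplane $s_1+\cdots+s_{\nu_i}=\lambda$ for only finitely many $\lambda$. Let $\Lambda_1$ consist of all these numbers and the poles of all nodes, and take $W$ as in Lemma~\ref{le:generic}.

Let $\lambda$ be a zero of $\beta$ and write $N=N_\beta$. Let $\cA$ be the set of nodes that reach $\beta$, and put $J=\mu^{-1}(\cA)$. The rows $J$ of $M$ involve only columns in $\cA$, and in particular $J\subseteq\cA$. All nodes in $\cA$ are determined, so its sources are outputs. Let $\cB$ be the set of active nodes in $J$. Then $\nu_i\ge N$ on $\cB$, with equality at some $i_0\in\cB$.

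Choose outputs $k_1,\ldots,k_N$, with repetitions allowed, each of which reaches $i_0$. In the noninteraction problem choose $k_1\neq k_2$, which is possible because $i_0$ is shared. These choices do not depend on $W$. Finally, let
\[
\Pi=\{s\in\C^N:\ s_1+\cdots+s_N=\lambda\}.
\]
For $\emptyset\ne K\subsetneq[N]$, the partial sum $s_K$ is nonconstant on $\Pi$.

\emph{Step 1: A left null vector.}
Take $\ell\ne0$ with $\ell M_{\cA^\circ}(\lambda)=0$, and let $J'$ be its support. By Lemma~\ref{le:generic}(b), $M_{\cA^\circ\setminus\beta}(\lambda)$ is nonsingular, so $\mu(J')$ meets $\beta$. Every node of $\cA^\circ$ reaches every node of $\beta$ within $\cA^\circ$. Lemma~\ref{le:generic}(c) then gives $J'=J$. Since every null vector has full support, $\ell$ is unique up to a scalar. Extend it by zeros to $\cU$.

For an output $k\in\cA$, let $(Y_{ik}(s))_{i\in\cA}$ be the solution of $M_\cA(s)Y=0$ that equals one at $k$ and zero at the other outputs. If $k$ reaches $i$, then $Y_{ik}\not\equiv0$. This is clear for $i=k$. Otherwise, shifting the matching $\mu$ along a simple path from $k$ to $i$ gives a perfect matching between $J$ and $(\cA^\circ\setminus\{i\})\cup\{k\}$. Cramer's rule and Lemma~\ref{le:generic}(a) then apply.

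\emph{Step 2: The distortions do not cancel.}
For $i\in\cB$ and $s\in\Pi$, define
\[
Q_i(s)=D_i(\lambda)H_{i,N}(s)\prod_{j=1}^ND_i(s_j),\qquad
R_i(s)=\ell_iQ_i(s)\prod_{j=1}^NY_{ik_j}(s_j),
\]
and let $R=\sum_{i\in\cB}R_i$. By Step 1 and the choice of $\Lambda_1$, the term $R_{i_0}$ is not identically zero on $\Pi$. It is claimed that the same is true of $R$ for almost all $W$.

Let $\Gamma=\operatorname{diag}(\gamma_1,\ldots,\gamma_m)$ have positive entries, and replace $W$ by $\Gamma W\Gamma^{-1}$. This multiplies $M_{ij}$ by $\gamma_i/\gamma_j$. It preserves the graph, the zeros of the blocks and the conclusions of Lemma~\ref{le:generic}. It changes $\ell_i$ to $\ell_i/\gamma_i$ and $Y_{ik}$ to $\gamma_iY_{ik}/\gamma_k$, while $Q_i$ is unchanged. Thus $R$ becomes
\[
\Big(\prod_{j=1}^N\gamma_{k_j}\Big)^{-1}\sum_{i\in\cB}\gamma_i^{N-1}R_i .
\]
Take $\gamma_{i_0}=\gamma$ and all other entries equal to one. Since $N\geq2$, this function vanishes identically on $\Pi$ for at most one $\gamma>0$.

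Let $\mathcal E$ be the set of weights satisfying Lemma~\ref{le:generic} for which $R\equiv0$ for some zero of $\beta$. This set is semialgebraic, hence measurable. For almost every $W$, only finitely many $\gamma\in[1,2]$ give $\Gamma W\Gamma^{-1}\in\mathcal E$. By Fubini's theorem, $\{W:\Gamma W\Gamma^{-1}\in\mathcal E\}$ is null for some $\gamma$. It is an invertible linear image of $\mathcal E$, so $\mathcal E$ is null. Assume henceforth that $W\notin\mathcal E$.

\emph{Step 3: Probing the closed loop.}
Suppose a compensator solves the problem to degree $N-1$ and $\lambda$ is not a closed-loop eigenvalue. Choose $s\in\Pi$ with $R(s)\neq0$ such that every $s_K$, $\emptyset\ne K\subsetneq[N]$, avoids $\Lambda_0\cup\Lambda_1$, the zeros of the blocks, the zeros of $\det T$, and the closed-loop eigenvalues. The closed loop has a probe solution for the reference
\[
\rho=\sum_{j=1}^N T(s_j)^{-1}\mathbf e_{k_j}\,\eps_j .
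\]
Its first order coefficients satisfy $M(s_j)y_{\{j\}}=0$, with $y_{k,\{j\}}=\delta_{kk_j}$ at the outputs. Hence
\[
y_{i,\{j\}}=Y_{ik_j}(s_j),\qquad i\in\cA.
\]
For $i\in\cB$ the functions $H_{i,2},\ldots,H_{i,N-1}$ vanish, so \eqref{eq:volterra} gives
\begin{equation}\label{eq:active}
u_{i,[N]}=D_i(\lambda)y_{i,[N]}-Q_i(s)\prod_{j=1}^NY_{ik_j}(s_j).
\end{equation}
For $i\in J\setminus\cB$ it will be shown that
\begin{equation}\label{eq:inactive}
u_{i,[N]}=D_i(\lambda)y_{i,[N]}.
\end{equation}
This is immediate if node $i$ is linear. The only other case is a private node in the noninteraction problem.

To treat that case, let $\cA_k$ be the set of private nodes reached by output $k$, and call $K\subseteq[N]$ \emph{foreign} if $k_j\neq k$ for some $j\in K$. The set $\cA_k$ contains every node that reaches it, so the rows $\mu^{-1}(\cA_k)$ involve only nodes in $\cA_k$. Let $K$ be foreign, and assume inductively that $u_{i,K'}=0$ for all $i\in\cA_k$ and all foreign $K'\subsetneq K$. Every partition of $K$ has a foreign part. Therefore \eqref{eq:volterra} reduces to
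\[
u_{i,K}=D_i(s_K)y_{i,K},\qquad i\in\cA_k.
\]
Consequently, $(y_{i,K})_{i\in\cA_k}$ lies in the kernel of $M_{\cA_k}(s_K)$. If $K\neq[N]$, then $y_{k,K}=0$, because $T$ is diagonal and the loop is noninteracting to degree $N-1$. As $M_{\cA_k^\circ}(s_K)$ is nonsingular, $y_{i,K}=u_{i,K}=0$ on $\cA_k$, and the induction continues. The set $[N]$ is foreign since $k_1\ne k_2$, and for it the last display is \eqref{eq:inactive}.

Now substitute \eqref{eq:active} and \eqref{eq:inactive} into $u_i=\sum_jW_{ij}y_j$ for $i\in J$, multiply by $\ell_i$, and sum. All columns other than the outputs drop out, leaving
\begin{equation}\label{eq:identity}
\sum_{k=1}^p\big(\ell M(\lambda)\big)_k\;y_{k,[N]}=R(s)\neq0 .
\end{equation}
A compensator solving the problem to degree $N$ would have $y_{k,[N]}=0$ for all $k\leq p$ by Lemma~\ref{le:probe}. This contradicts \eqref{eq:identity}.
\end{proof}

Identity \eqref{eq:identity} is a nonlinear analogue of the interpolation constraint imposed by an unstable zero. It prescribes a combination of the degree $N$ output terms along a whole hyperplane of frequencies. Placing zeros in $T$ affects only isolated values of each $s_j$, so it cannot remove the constraint. The same argument applies to controllers with delays or other infinite dimensional dynamics.

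\begin{corollary}\label{co:operator}
Consider either problem, and assume a linking exists. For almost all $W$, the following holds whenever an exposed block $\beta$ has a zero with positive real part. There is no causal, time-invariant map $\rho\mapsto(z,v)$ between spaces of bounded continuous functions on $\R$ which
\begin{itemize}
\item[(i)] is of class $C^{N_\beta}$ near zero, fixes zero, and satisfies the network equations;
\item[(ii)] has a linearized transfer matrix $T$ from $\rho$ to $(y_1,\ldots,y_p)$ with $\det T\not\equiv0$; and
\item[(iii)] makes $(y_1,\ldots,y_p)$ linear in $\rho$, or, for noninteraction, makes each $y_k$ depend on $\rho_k$ alone.
\end{itemize}
\end{corollary}

\begin{proof}
The derivatives of such a map at zero are bounded, causal, time-invariant multilinear maps. By causality and complexification, they can be evaluated on exponentials $e^{s_jt}$ with $\operatorname{Re}s_j>0$. By time invariance, their value on the exponentials indexed by $K$ has the form $(z_K,v_K)e^{s_Kt}$. Differentiating the integral form of the network equations shows that these coefficients form a probe solution.

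The first derivative defines $T$. It is holomorphic for $\operatorname{Re}s>0$, since $s\mapsto e^{st}$ is then holomorphic with values in the bounded continuous functions on $(-\infty,0]$. The zeros of $\det T$ are thus isolated. As $\operatorname{Re}\lambda>0$, the point $s\in\Pi$ in Step 3 can be chosen with every $\operatorname{Re}s_j>0$. Condition (iii) supplies all the vanishing output coefficients used in that step, and \eqref{eq:identity} is again contradicted.
\end{proof}

\section{Additive Networks of Chen-Fliess Series: Stability}\label{sec:synthesis}

It is shown next that there are no other fixed modes outside $\Lambda_0$. The construction uses the offsets from Pryce's structural analysis of differential-algebraic equations \cite{Pryce01}. It also gives each output its own copy of the shared linear dynamics, an idea which goes back to \cite{MW70} and is used for nonlinear systems in \cite{Battilotti94}.

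\begin{theorem}\label{th:synthesis}
Consider either problem, and assume a linking exists. For almost all $W$ and every $\alpha>0$, the problem is solved by an analytic compensator for which each closed-loop eigenvalue equals $-\alpha$, lies in $\Lambda_0$, or is a zero of an exposed block. From every initial state near the origin, $y_k$ is unaffected by $\rho_l$ for $l\ne k$. In the linearization problem, $y_k$ is moreover the output of a linear system driven by $\rho_k$.
\end{theorem}

\begin{proof}
Take $W$ as in Lemma~\ref{le:generic}. For $i\in\cU$, put
\[
E_i=U_i(\zeta_i,y_i,\ldots,y_i^{(r_i)})-\sum_jW_{ij}y_j .
\]
Let $E_i^{(l)}$ be its $l$-th total time derivative, with derivatives of $\zeta_i$ eliminated by \eqref{eq:normal}. On the pattern of $M$, set $\sigma_{ii}=r_i$ and $\sigma_{ij}=0$ for $j\neq i$. Then $E_i^{(l)}$ involves $y_j$ up to order $\sigma_{ij}+l$.

\emph{Step 1: Offsets.}
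The pattern on $\cU\times\mu(\cU)$ has a perfect matching. By duality for the assignment problem \cite{Murota00,Pryce01}, there are integers $a_i$ and $b_j$ with $b_j-a_i\geq\sigma_{ij}$ on this pattern, and with equality on some perfect matching. Add a common constant so that $a_i\geq1$ and $b_j>r_j$. For every source $j$ set $b_j=L$, where $L>\max_i a_i+\max_ir_i$.

Define a square matrix $\Xi$ on $\cU\times\mu(\cU)$ as follows. At the positions of the pattern where $b_j-a_i=\sigma_{ij}$, let $\Xi_{ij}$ be $1/\kappa_i$ if $j=i$ and $-W_{ij}$ if $j\ne i$. All other entries are zero. Distinct matchings give distinct monomials in $\det\Xi$, so $\Xi$ is nonsingular for almost all $W$.

\emph{Step 2: Groups.}
For nonempty $S\subseteq\{1,\ldots,p\}$, let $\cG_S$ be the set of clean nodes reached by exactly the outputs in $S$. Let $\cG_{\rm e}$ and $\cG_{\rm f}$ be the sets of exposed and free nodes. Order the groups $\cG_S$ by inclusion of $S$, put $\cG_{\rm e}$ above all of them, and put $\cG_{\rm f}$ on top. Every edge of the inverse graph stays in its group or goes to a higher one.

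Assign $y_j$ and its derivatives to the group of $j$, and assign $E_i$ and its derivatives to the group of $\mu(i)$. Assign $\zeta_i$
\begin{itemize}
\item to $\cG_{\rm f}$ if $i\in\cI$;
\item to the group of $i$ if $i\in\cU$ and $\mu(i)$ is clean;
\item to the group of $\mu(i)$ otherwise.
\end{itemize}
The equations of a group, including those for its $\zeta_i$, then involve only variables of that group and lower groups. In particular, $\Xi$ is block triangular with respect to the groups, and its diagonal blocks are nonsingular.

\emph{Step 3: A dynamic extension.}
In the space of all variables $\zeta_i$ and $y_j^{(l)}$, $0\le l<b_j$, let $\cP$ be defined near the origin by the constraints
\[
E_i^{(l)}=0,\qquad i\in\cU,\quad 0\leq l<a_i .
\]
Give $E_i^{(l)}$ the level $l-a_i$ and $y_j^{(l)}$ the level $l-b_j$. The function $E_i^{(l)}$ involves no $y$-variable of higher level. Its gradient at the origin with respect to the $y$-variables of its own level is row $i$ of $\Xi$. Ordering by level shows that the constraints of each group have full row rank with respect to the variables of that group. Hence $\cP$ is an analytic manifold. It has coordinates $\eta_S,\eta_{\rm e},\eta_{\rm f}$ chosen from the variables of the respective groups, and every variable is a function of the coordinates of its own and lower groups.

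Since $\Xi$ is nonsingular, the equations $E_i^{(a_i)}=0$ determine $y_j^{(b_j)}$ for every $j$ that is not a source, with the same triangular dependence. For each source, introduce a new input $w_j=y_j^{(L)}$. Together with the $\zeta_i$-equations in \eqref{eq:normal}, this defines an analytic control system. It is tangent to $\cP$, because the derivative of $E_i^{(l)}$ along it is $E_i^{(l+1)}$.

The network state $z$ and the inputs $v_i=U_i-\sum_jW_{ij}y_j$, $i\in\cI$, are functions on $\cP$, and they satisfy the network equations along trajectories. The map from $\cP$ to $z$ is a submersion at the origin. To see this, take the free motion of the linearized network from any initial state. It satisfies the linearized constraints, so its derivatives at $t=0$ form a tangent vector to $\cP$ above that state. Complete $z$ to a chart $(z,\theta)$ of $\cP$. The equation for $\dot\theta$ and the formula for $v$ form a compensator with input $w$, and the resulting closed loop is the system on $\cP$.

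\emph{Step 4: The feedback.}
If $\mu(i)$ is clean, then $i$ is clean and is not active. Thus node $i$ is linear, or it is private and the problem is noninteraction. Consider a group $\cG_S$ with $|S|\geq2$. Each of its equations is a sum of a linear function of the variables of shared clean groups and of functions that each involve only one group $\cG_{\{k\}}$, $k\in S$. This form is preserved by differentiation. It is also preserved by the eliminations in Step 3, since the matrices inverted for these groups are constant. Writing $\eta_k=\eta_{\{k\}}$ and $\eta_*=(\eta_S)_{|S|\geq2}$, the clean groups therefore obey
\begin{equation}\label{eq:clean}
\dot\eta_k=f_k(\eta_k)+B_kw_k,\qquad
\dot\eta_*=A_*\eta_*+\sum_{k=1}^p\varphi_k(\eta_k),
\end{equation}
where $\varphi_k(0)=0$ and $y_k$ is a function of $\eta_k$. In the linearization problem all these functions are linear.

By triangularity, the subspace
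\[
V_k=\{\eta_*:\ \eta_S=0\text{ whenever }k\notin S\}
\]
is $A_*$-invariant and contains the values of $\varphi_k$. The $V_k$ span the $\eta_*$-space, so there are linear maps $C_k$ with values in $V_k$ such that $\sum_kC_k=A_*+\alpha I$. Add compensator states $\omega_k\in V_k$ governed by
\[
\dot\omega_k=A_*\omega_k+\varphi_k(\eta_k)+C_k\xi,\qquad
\xi=\eta_*-\sum_{l=1}^p\omega_l .
\]
Then $\dot\xi=-\alpha\xi$. With linear gains $F_k$ and $F_{\rm f}$ to be chosen, set
\[
w_k=F_k(\eta_k,\omega_k)+\rho_k\quad(1\le k\le p),\qquad w_{\rm f}=F_{\rm f}\eta_{\rm f},
\]
where $w_{\rm f}$ collects the $w_j$ of the spare inputs. The variables $(\xi,\eta_k,\omega_k)$ form a subsystem driven by $\rho_k$ alone, and this subsystem is linear in the linearization problem. Since $y_k^{(L)}=w_k$, the matrix $T$ is diagonal with nonzero diagonal entries. The problem is thus solved for any gains.

\emph{Step 5: The eigenvalues.}
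The closed-loop Jacobian is block triangular in the coordinates $\xi$, $(\eta_k,\omega_k)$, $\eta_{\rm e}$, $\eta_{\rm f}$. Before the gains are applied, the diagonal subsystems other than $\xi$ are obtained from the linearized system on $\cP$ by retaining the groups that make up
\[
\cA=\bigcup_{S\ni k}\cG_S,\qquad \cA=\cG_{\rm e},\qquad\text{or}\qquad \cA=\cG_{\rm f},
\]
and setting the variables of all other groups to zero. In the first case, $\omega_k$ is identified with $\eta_*\in V_k$.

Fix $\lambda\notin\Lambda_0$, and consider a solution of such a subsystem in which the state and input are proportional to $e^{\lambda t}$. Since $\lambda I-Z_i$ is invertible, the solution is determined by the amplitudes $(y_j)_{j\in\cA}$, and these lie in $\ker M_\cA(\lambda)$. For $\cA=\cG_{\rm e}$, which has no input, it follows that each eigenvalue outside $\Lambda_0$ is a zero of an exposed block.

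In the other two cases, every node of $\cA$ is reached from a source by a path inside $\cA$. Lemma~\ref{le:generic}(c) then shows that $M_\cA(\lambda)$ has full row rank. The dimension of its kernel is the number of sources in $\cA$, which is the number of inputs of the subsystem. If $(A,B)$ denotes the subsystem, the kernel of $[\lambda I-A,\,-B]$ has at most this dimension, so this matrix has full row rank. By the Hautus test, all uncontrollable eigenvalues lie in $\Lambda_0$. The gains can place the others at $-\alpha$.
\end{proof}

Theorems~\ref{th:fixed} and~\ref{th:synthesis} together show that, for almost all $W$, the fixed modes outside $\Lambda_0$ are exactly the zeros of the exposed blocks. In particular, this set does not depend on the chosen linking. The main result can now be stated.

\begin{theorem}\label{th:main}
Suppose every node is minimum phase and is either stable or has a self-loop. For either problem and almost all $W$, the following hold.
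\begin{itemize}
\item[(a)] The problem is solved by a stabilizing compensator if and only if a linking exists and no exposed block has a zero in the closed right half-plane.
\item[(b)] Suppose a linking exists and some exposed block has such a zero. Let $N$ be the least value of $N_\beta$ among these blocks. Then some stabilizing compensator solves the problem to degree $N-1$, and none solves it to degree $N$.
\end{itemize}
\end{theorem}

\begin{proof}
The hypothesis places $\Lambda_0$ in the open left half-plane. Part (a) and the negative half of (b) follow from Lemma~\ref{le:linking} and Theorems~\ref{th:fixed} and~\ref{th:synthesis}.

For the positive half of (b), form a model network as follows. Replace an active node $i$ by its linearization whenever $\mu(i)$ reaches a determined block with a zero in the closed right half-plane. Every replaced node has $\nu_i\ge N$. The model has the same linearization as the network, and none of its exposed blocks has such a zero. Only finitely many models can arise, so for almost all $W$ Theorem~\ref{th:synthesis} gives a stabilizing solution for the model.

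Simulate that closed loop inside the compensator, and let $\hat v$ and $\hat y\in\R^m$ be its external inputs and node outputs. The linearized network is stabilizable, since it is stabilized in the model. It is detectable from all $m$ node outputs, since $y\equiv0$ leaves only the stable dynamics $\dot\zeta_i=Z_i\zeta_i$. Let $\mathcal K$ be a linear observer-based controller that stabilizes it, and apply
\[
v=\hat v+\mathcal K(y-\hat y).
\]
The resulting Jacobian is block triangular and Hurwitz.

Probe this system with $n\le N-1$ and generic $s$. By \eqref{eq:volterra}, each node has the same input-output relation on probes as its model. Hence there is a probe solution with $y=\hat y$, $v=\hat v$ and the state of $\mathcal K$ equal to zero. By uniqueness, the two closed loops have the same functions $H_n$ for $n\leq N-1$. Lemma~\ref{le:probe} completes the proof.
\end{proof}

The criterion takes a simpler form when no node is linear.

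\begin{corollary}\label{co:nonlinear}
Under the hypothesis of Theorem~\ref{th:main}, suppose every node is nonlinear and a linking exists. For almost all $W$, linearization with stability is possible if and only if all zeros of the determined blocks have negative real parts. Noninteraction with stability is possible if and only if this holds for the shared blocks.
\end{corollary}

\begin{proof}
If a block $\beta$ has a zero, then $M_\beta$ is nonconstant and so contains some $D_i$. Both $i$ and $\mu(i)$ then lie in $\beta$. If $\beta$ is determined, it is therefore exposed for linearization. If it is shared, it is exposed for noninteraction. Conversely, exposed blocks are determined, and in the noninteraction problem they are shared.
\end{proof}

When $|\cI|=p$, all blocks are determined, and their zeros are the invariant zeros of the linearized network outside $\Lambda_0$. For such networks, the usual minimum phase assumption in input-output linearization is thus necessary, even though the linear closed loop may be chosen freely.

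It is also possible to identify the graphs on which no obstruction can occur. Call an unforced node $i$ \emph{recurrent} if $i$ and $\mu(i)$ lie in the same block, and either this block has at least two nodes or $i$ has a self-loop.

\begin{corollary}\label{co:graph}
Fix a graph with a linking. Linearization with stability is possible for every choice of stable minimum phase nodes and almost all $W$ if and only if no determined node is recurrent. The same is true of noninteraction with stability if and only if no shared node is recurrent.
\end{corollary}

\begin{proof}
If a block has no recurrent node, then $M_\beta$ is either constant or the single entry $D_i$ of a node without a self-loop. For almost all $W$ it has no zeros. Theorem~\ref{th:main} gives sufficiency.

Conversely, let $i$ be a recurrent node of the stated kind, and let $\beta$ be its block. Give every other node the transfer function $1/(s+1)$, and write $\det M_\beta=\Phi_1D_i+\Phi_0$. Every edge inside a block lies on a cycle, and shifting $\mu$ along a cycle gives another perfect matching. So if $|\beta|\geq2$, the position $(i,i)$ belongs to one perfect matching and is avoided by another. If $|\beta|=1$, then $\Phi_1=1$ and $\Phi_0=-W_{ii}$. In both cases, the monomial argument of Lemma~\ref{le:generic} provides weights with $\Phi_0(1)\Phi_1(1)\neq0$.

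Let node $i$ be $\dot z_i=-az_i+u_i$, $y_i=\kappa\tanh z_i$, where $a>0$ and $\kappa=-(1+a)\Phi_1(1)/\Phi_0(1)$. Then $\beta$ is exposed and has the zero $s=1$. This zero is simple for all but at most one value of $a$. It then persists as a positive zero on an open set of weights, where Theorem~\ref{th:main} applies.
\end{proof}

\begin{example}
Consider four nodes with the edges $4\to1$, $4\to3$, $2\to3$ and $3\to1$. The input nodes are $2$ and $4$, and the output nodes are $1$ and $2$. Let
\[
\dot z_i=-z_i+u_i,\qquad y_i=\tanh z_i\quad(i\ne3),\qquad y_3=-\tanh z_3 .
\]
Every node has $\nu_i=3$. The graph is acyclic, so the network is stable for all weights. The linking consists of $4\to1$ and the single node $2$, giving $\mu(1)=4$ and $\mu(3)=3$. The inverse graph has the edges $1\to4$, $2\to3$, $3\to4$ and $4\to3$. Its only block is $\beta=\{3,4\}$, which is shared, and
\[
\det M_\beta(s)=\pm\big(W_{14}(s+1)-W_{13}W_{34}\big).
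\]
Suppose the weights are independent and uniform on $[0,1]$. The zero $\lambda=W_{13}W_{34}/W_{14}-1$ is nonnegative with probability $\mathbb E[W_{13}W_{34}]=1/4$. Thus, with probability exactly $1/4$, neither problem has a stabilizing solution, and the obstruction appears in degree three.

Now replace the output of node $3$ by $y_3=-z_3$, which leaves the linearized network unchanged. No node is then active for noninteraction, so that problem has a stabilizing solution with probability one. Linearization with stability still fails with probability $1/4$, because node $1$ remains active. If instead an input is added at node $3$ of the original network, then nodes $3$ and $4$ become free, and both problems have stabilizing solutions with probability one.
\end{example}

\begin{example}
Consider a fully connected network of nonlinear, stable, minimum phase nodes with $p\geq2$. If $|\cI|=p$, every node other than an output is shared. By Corollary~\ref{co:nonlinear}, for almost all weights each problem has a stabilizing solution exactly when the linearized network is minimum phase. If $|\cI|>p$, a spare input reaches every block. One additional input therefore makes both problems solvable with stability for almost all weights, whatever the size of the network.
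\end{example}

\section{Conclusions}

Input-output linearization and noninteracting control were studied for additive networks of Chen-Fliess series with generic weights, where the nodes have finite dimensional realizations at equilibrium with relative degree. The fixed modes outside $\Lambda_0$ were shown to be the zeros of the exposed blocks of the inverse graph. For minimum phase nodes that are stable or have self-loops, this gave an exact condition for a local solution with exponential stability. It also gave the highest attainable degree when an unstable zero rules out an exact solution. The modes in $\Lambda_0$ were not classified, so for other nodes the condition is only shown to be necessary. Exceptional weights, time-varying compensators and nodes without finite dimensional realizations were not treated.

\end{document}
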